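\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Lag}{\textsc{LAG}}
\newcommand{\Tier}{\textsc{TIER}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reward}{\operatorname{Reward}}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{\Tier: A Uniformly Mean-Field Optimal Policy\\ for Online Assignment with Reusable Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a loss system in which $m$ dispatchers assign tasks to reusable servers. Each dispatcher sees $n$ random servers of every type and must give its task exactly $nk$ of them whenever it can. Gurushankar (2026) proved that the index policy \Lag\ attains an occupancy-measure LP bound as $m,n\to\infty$ on a fixed, strictly underloaded instance with bounded durations, provided its fluid dynamics has a global attractor.

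We give a work-conserving policy, \Tier, that earns a $1-O(1/\sqrt m+1/\sqrt{nk})$ fraction of the LP value on every strictly underloaded instance. No attractor assumption is needed, and durations need only finite means. The constant depends on the underload slack alone. It does not depend on the numbers of task and server types, the scores, or the duration distributions.

Finally, we show that this rate is the best possible in the worst case for all $m,n,k$. We also show that a change of policy is necessary: without the attractor assumption, \Lag\ can lose a constant fraction of the reward in the limit.
\end{abstract}

\section{Introduction}

In reviewer assignment, call routing and similar services, a task occupies several servers for a while, and its value depends on which servers it receives. Gurushankar~\cite{G} modeled this as a contextual restless bandit and introduced a linear program (OCC-LP), an index policy (\Lag), and a two-parameter scaling. The main result there~\cite[Theorem~4.1]{G} is that \Lag\ attains the LP value in the limit if every trajectory of its fluid model converges to the same point.

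That theorem does not say whether the LP value is attainable when the hypothesis fails, or how large a system must be to come close to it. We answer both questions.

\subsection{Model}

We use the $(m,n)$-scaled system of~\cite[Definition~4.1]{G}, without its bound on durations. There are $R$ server types with $mn$ copies each, $V$ task types, and scores $s_{vr}\ge0$. Put $K=nk$.

\begin{description}
\item[\textnormal{(A1) Pools.}] At each step $t=1,2,\dots$, the copies of each type are split uniformly at random into $m$ groups of $n$, independently across types and steps. Dispatcher $j$ receives the $j$th group of every type. These $nR$ servers form its \emph{pool}.
\item[\textnormal{(A2) Arrivals.}] Independently, each dispatcher receives a type-$v$ task with probability $\lambda_v>0$, and no task with probability $1-\sum_v\lambda_v$.
\item[\textnormal{(A3) Service.}] A type-$v$ task has an independent duration distributed as $D_v\in\{1,2,\dots\}$, with $\E D_v<\infty$, which is unknown when the task is assigned. All servers given at step $t$ to a task of duration $D$ are busy at steps $t+1,\dots,t+D$.
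\item[\textnormal{(A4) Work conservation.}] If the pool has at least $K$ free servers, the task receives exactly $K$ of them and earns $s_{vr}$ for each one of type $r$. Otherwise it is dropped.
\end{description}

Let $\Reward_{m,n}(\pi)$ be the long-run average expected reward per step of policy $\pi$, from an arbitrary initial state. Our lower bounds on it hold for the lower limit and our upper bounds for the upper limit. Define
\[
\kappa=\frac kR,\qquad \rho=\kappa\sum_v\lambda_v\E D_v,\qquad \delta=1-\rho-\kappa,\qquad N=\min(m,nk).
\]
Our only assumption is $\delta>0$, the strict underload condition of~\cite[Assumption~4.1]{G}. The letters $c,C$ denote positive absolute constants that may change between occurrences. Statements about step $t$ refer to steps after the initially busy servers have been released.

\subsection{Why This Problem Is Hard}

The LP suggests a simple rule: each free server offers itself to the task it sees with a suitable probability. A task then gets $K$ offers on average. Two difficulties stand between this rule and a uniform guarantee.

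First, the offers are correlated, because servers that share a task return together. With long deterministic durations a server mixes arbitrarily slowly, so a bound through mixing times would depend on the instance.

Second, a task with too few offers cannot be refused. It must take other servers, which are then missing when later tasks need them. These tasks take further servers in turn. Section~\ref{sec:hard} shows that, under \Lag, overflow from one group of servers to the next can sustain a permanent loss.

\subsection{Our Contributions}

\paragraph{An unconditional, uniform guarantee.}
Our policy \Tier\ ranks the servers in tiers and makes its corrections in the lowest tiers that can absorb them. Each dispatcher looks only at its own pool.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
For every instance with $\delta>0$ and all $m,n$,
\[
\frac{\Reward_{m,n}(\Tier)}{mn}\ \ge\ \Bigl(1-\frac{C\log(2/\delta)}{\delta^2\sqrt{\min(m,nk)}}\Bigr)\,\OPT(\textup{OCC-LP}).
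\]
\end{theorem}

Compared with~\cite[Theorem~4.1]{G}, this removes the attractor assumption and the bound on durations, and it supplies a rate. Since $C$ is absolute, the instance may also change as the system grows. For example, asymptotic optimality holds with $n=1$ and $m,k\to\infty$, with arbitrarily many types, and in heavy traffic with $\delta\ge N^{-1/5}$.

\paragraph{A matching lower bound.}
For all $m,n,k$ there is an instance on which every policy loses a fraction $c/\sqrt N$ of the LP value (Theorem~\ref{thm:lower}). So at fixed slack the worst-case relative gap to the LP is $\Theta(1/\sqrt m+1/\sqrt{nk})$.

\paragraph{A counterexample for \Lag.}
On one fixed, strictly underloaded instance with deterministic durations, the reward of \Lag\ stays bounded away from the LP value as $m=n\to\infty$ (Theorem~\ref{thm:lag}). The theorem of~\cite{G} is therefore false if its attractor assumption is deleted.

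\section{Related Work}

To our knowledge, the only earlier guarantee for this system is that of~\cite{G}. We take from that paper the model, the LP, the duality identity~\eqref{eq:dual}, and the decoupled acceptance rule that we modify in~\eqref{eq:alpha}. Three other lines of work are close.

\subsection{Parallel Server Systems}

Stolyar and Yudovina~\cite{SY} showed that a natural load-balancing rule for flexible server pools can be unstable near its fluid equilibrium. Our counterexample rests on an instability of the same kind. Local instability alone does not imply a loss in steady state, so we also construct a region that keeps the stochastic system away from equilibrium.

\subsection{Online Assignment with Reusable Resources}

Dickerson et al.~\cite{DSSX} and Sumita et al.~\cite{Sumita} obtain constant competitive ratios by LP rounding. Feng, Niazadeh and Saberi~\cite{FNS} obtain ratios that tend to one as inventories grow, for general durations. Their policies may leave a task unserved or partly served, which (A4) forbids. Forced overflow does not arise in those models.

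\subsection{Restless Bandits and Mean-Field Analysis}

The attractor assumption goes back to Weber and Weiss~\cite{WW}, who also showed that Whittle's policy can fail without it. Hong, Xie, Chen and Wang removed it for restless bandits, with a gap of order the inverse square root of the number of arms. They did so first by letting each arm follow a simulated copy of itself~\cite{FTVA}, and then by protecting arms in a fixed ID order~\cite{ID}. Zhang, Hong and Wang~\cite{ZHW} extended the ID policy to fully heterogeneous arms. Faster rates are known under non-degeneracy and local stability; see~\cite{H26} and its references.

Our timers adapt the simulated copies of~\cite{FTVA}, and our tiers adapt the ID order of~\cite{ID}. The theorems in those papers assume that arms move independently given their actions, and their constants depend on mixing or synchronization times. Here $K$ arms share one context and one duration, and each step imposes up to $m$ equality constraints on random pools. What we add is a concentration bound free of mixing times (Lemma~\ref{lem:vol}) and a damping scheme that controls the overflow uniformly over instances (Lemma~\ref{lem:rec}).

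\section{Our Proposed Policy}

\subsection{OCC-LP: The Occupancy-Measure LP Upper Bound}

We write the program OCC-LP$(0)$ of~\cite{G} in the variables $w_{vr}$, the probability that a type-$r$ server is assigned when it sees a type-$v$ task, and $\phi_r$, the probability that it is free:
\begin{equation}\label{eq:lp}
\OPT=\max\Bigl\{\sum_{v,r}\lambda_vs_{vr}w_{vr}:\ \sum_rw_{vr}=k,\quad \phi_r=1-\sum_v\lambda_v\E[D_v]w_{vr},\quad 0\le w_{vr}\le\phi_r\Bigr\}.
\end{equation}
The point $w_{vr}=\kappa$, $\phi_r=1-\rho$ is feasible.

We often use Hoeffding's inequality for sampling without replacement~\cite{Hoeffding} in the following form. For a fixed set of servers, the number of its members in a given pool falls below its mean by $y$ with probability at most $e^{-2y^2/(nR)}$, and likewise above. The next two statements are quantitative versions of arguments in~\cite{G}.

\begin{lemma}\label{lem:cong}
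Under any policy, let $M_t$ be the number of tasks in service at step $t$, and $F$ the number of free servers in a given pool. Then
\[
\Pr\bigl[M_t>(\rho+\tfrac\delta8)\tfrac m\kappa\bigr]\le e^{-c\delta^2N/\kappa},\qquad
\Pr\bigl[F<(\kappa+\tfrac{3\delta}4)nR\bigr]\le2e^{-c\delta^2N/\kappa}.
\]
\end{lemma}
\begin{proof}
$M_t$ is at most the number of earlier tasks, accepted or not, whose durations reach step $t$. This is a sum of independent indicators with mean at most $\rho m/\kappa$, so Bernstein's inequality gives the first bound. Outside that event, the conditional mean of $F$ is $nR-KM_t/m\ge(\kappa+7\delta/8)nR$. Apply Hoeffding's inequality and $nR=K/\kappa$.
\end{proof}

\begin{proposition}[LP upper bound]\label{prop:ub}
Every work-conserving policy $\pi$ satisfies
\[
\Reward_{m,n}(\pi)/(mn)\le\bigl(1+2\delta^{-1}e^{-c\delta^2N}\bigr)\OPT.
\]
\end{proposition}
\begin{proof}
Take horizons along which the average reward tends to its upper limit and the time averages of $w_{vr}$, $\phi_r$ and the blocking probability $B$ converge. Arrivals are independent of the state and the pools, so $w_{vr}\le\phi_r$ and $\sum_rw_{vr}=k(1-B)$. Little's law gives the equation for $\phi_r$ in~\eqref{eq:lp}.

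Put $b=B/\delta$ and $w'_{vr}=(w_{vr}+(b+B)\kappa)/(1+b)$, and define $\phi'$ from $w'$ as in~\eqref{eq:lp}. Then $\sum_rw'_{vr}=k$ and $(1+b)(\phi'_r-w'_{vr})=\phi_r-w_{vr}+B\delta\ge0$. So $w'$ is feasible and $w\le(1+b)w'$. Lemma~\ref{lem:cong} bounds $B$.
\end{proof}

\subsection{TIER, the Tiered Volunteering Policy}

Fix an optimal solution $(w,\phi)$ of~\eqref{eq:lp} and let $L=\lfloor\sqrt N\rfloor$. Number the copies of each type from $1$ to $mn$. For $\ell\in[L]$, \emph{tier} $\ell$ consists of the copies with numbers in $((\ell-1)mn/L,\ \ell mn/L]$. A tier has at most $2mn/L$ copies of each type. Set
\[
\eta_\ell=4^{-\lfloor\log_2\ell\rfloor},\qquad\text{so that}\qquad \ell^{-2}\le\eta_\ell\le4\ell^{-2},\qquad\sum_\ell\eta_\ell\le2.
\]
For a server $i$ of type $r$ in tier $\ell$, let
\begin{equation}\label{eq:alpha}
\alpha_i(v)=\frac{w_{vr}}{\phi_r+\eta_\ell}\ \le\ \min(1,\ \ell^2w_{vr}).
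\end{equation}
With $\eta_\ell=0$ this is the decoupled rule of~\cite{G}. The damping costs a fraction $O(1/L)$ of the reward. In return, the bound $\ell^2w_{vr}$ holds however small $\phi_r$ is.

\paragraph{Timers and volunteers.}
Server $i$ carries a timer $T_i(t)\in\{0,1,\dots\}$. When it sees a type-$v$ task, it flips a coin with success probability $\alpha_i(v)$. It \emph{volunteers} if the coin succeeds and $T_i(t)=0$. In that case $T_i(t+1)$ is the duration of the task, whether or not $i$ is assigned. In all other cases $T_i(t+1)=(T_i(t)-1)^+$. For a dropped task the dispatcher samples the duration. The policy only tests whether a timer is zero, so it need not know durations in advance.

The timers do not depend on the assignments. Each one is a Markov chain, and the balance equations show that
\begin{equation}\label{eq:stat}
\pi_i(0)=\frac{\phi_r+\eta_\ell}{1+\eta_\ell},\qquad \pi_i(s)=\pi_i(0)\sum_v\lambda_v\alpha_i(v)\Pr[D_v\ge s]\quad(s\ge1)
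\end{equation}
is stationary for it. We start the timers independently from these laws.

\paragraph{Safe levels.}
A volunteer is \emph{ready} if it is free. For a task and $\ell\in[L]$, count within its pool
\[
G_\ell=K-\#\{\text{ready servers in tiers}>\ell\},\qquad F_\ell=\#\{\text{free servers in tiers}\le\ell\}.
\]
These are the demand left for the first $\ell$ tiers and their supply. Level $\ell$ is \emph{safe} if
\begin{equation}\label{eq:safe}
0\le G_\ell\le\bigl(1+\tfrac\delta4\bigr)\frac{\ell K}L\qquad\text{and}\qquad F_\ell\ge\bigl(\kappa+\tfrac\delta4\bigr)\frac{\ell nR}L.
\end{equation}
At a safe level, $G_\ell/F_\ell\le\min(1,5\kappa/\delta)$.

\begin{definition}[\Tier\ policy]
Drop the task if its pool has fewer than $K$ free servers. Otherwise let its \emph{cutoff} $\Theta$ be the least $\ell$ such that levels $\ell,\dots,L$ are all safe, with $\Theta=L$ if level $L$ is unsafe. Assign every ready server in tiers above $\Theta$. Then \emph{draft} a uniformly random set of $G_\Theta$ free servers from the pool's tiers $1,\dots,\Theta$.
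\end{definition}

The draft is always possible: either $\Theta$ is safe, or $\Theta=L$ and $G_L=K\le F_L$. Hence \Tier\ is work-conserving. A server is \emph{on draft} while it serves a task that drafted it. Any other busy server has a positive timer. So \emph{a volunteer that is not ready is on draft}.

\section{Mean-Field Optimality}

\begin{theorem}[Uniform optimality of \Tier]\label{thm:main}
There is an absolute constant $C$ such that, for every instance with $\delta>0$ and all $m,n\ge1$,
\[
\frac{\Reward_{m,n}(\Tier)}{mn}\ge(1-\epsilon)\,\OPT,\qquad \epsilon=\frac{C\log(2/\delta)}{\delta^2\sqrt{\min(m,nk)}},
\]
while $\Reward_{m,n}(\pi)/(mn)\le(1+\epsilon)\OPT$ for every work-conserving policy $\pi$.
\end{theorem}

We state three lemmas and deduce the theorem from them. The lemmas are proved in Appendix~\ref{app:mf}.

\subsection{A Lemma Concerning the Volunteers}

\begin{lemma}\label{lem:vol}
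Condition on a given dispatcher receiving a type-$v$ task at step $t$. For $0\le h\le L$, let $Y_h$ be the number of its volunteers in tiers above $h$.
\begin{enumerate}
\item[(a)] A server of type $r$ and tier $\ell$ in the pool volunteers with probability $w_{vr}/(1+\eta_\ell)$, and
\[
K-(h+4)K/L\le\E Y_h\le K-(h-1)K/L.
\]
\item[(b)] For $0\le x\le L$, we have $\Pr\bigl[|Y_h-\E Y_h|>xK/L\bigr]\le Ce^{-cx}$.
\end{enumerate}
\end{lemma}

Part (b) needs no mixing time because the squared effects of all past tasks on one timer have a bounded sum, whatever the durations are.

\subsection{Drafts Vanish}

Call level $\ell$ \emph{robust} if~\eqref{eq:safe} holds and still holds after $G_\ell$ and $F_\ell$ are each changed by at most one. Define
\[
\beta(\ell)=\limsup_{t\to\infty}\max_v\Pr[\text{level $\ell$ is not robust for a type-$v$ task at step $t$}],\qquad Q(\ell)=\sum_{h=\ell}^L\beta(h).
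\]

\begin{lemma}\label{lem:draft}
\begin{enumerate}
\item[(a)] For a task of any given type, the probability that some level $\ge\ell$ is unsafe has upper limit at most $Q(\ell)$. This remains true if we condition on a given server being in the pool, and if we further condition on the success of its coin.
\item[(b)] For a server $i$ in tier $j\ge2$,
\[
\limsup_{t\to\infty}\Pr[i\text{ is on draft at step }t]\le z(j):=\frac5\delta Q(j-1)+Ce^{-\delta L}.
\]
\end{enumerate}
\end{lemma}

The next lemma is the main step. Apart from rare fluctuations, a level can fail only because earlier tasks had cutoffs higher by a factor $1+\delta/40$. Lower cutoffs are absorbed by the spare capacity.

\begin{lemma}\label{lem:rec}
There are absolute constants $C_0$ and $c_0\in(0,1)$ such that, for all $\ell\in[L]$,
\[
\beta(\ell)\le\frac{C_0}{\delta^3}e^{-2c_0\delta\ell}+\frac{C_0}\delta\sum_{(1+\delta/40)\ell\le h\le L}h^3\beta(h).
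\]
\end{lemma}

\subsection{Proof of Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Achievability.} Let $\ell_0=\lceil C_1\delta^{-2}\log(2/\delta)\rceil$ for a large absolute constant $C_1$. We may assume $L\ge\ell_0$, since otherwise $\epsilon\ge1$ for large $C$. We claim that
\begin{equation}\label{eq:decay}
\beta(\ell)\le e^{-c_0\delta\ell}\qquad(\ell_0\le\ell\le L).
\end{equation}
Use downward induction on $\ell$, noting that the sum in Lemma~\ref{lem:rec} involves only $h>\ell$. For $H\ge1/\delta$ we have $\sum_{h\ge H}h^3e^{-c_0\delta h}\le C\delta^{-1}H^3e^{-c_0\delta H}$. The lemma therefore gives
\[
e^{c_0\delta\ell}\beta(\ell)\le C_0\delta^{-3}e^{-c_0\delta\ell}+C\delta^{-8}(\delta^2\ell)^3e^{-c_0\delta^2\ell/40}.
\]
As $\delta^2\ell\ge C_1\log(2/\delta)$, the right side is at most $1$ for large $C_1$. This proves~\eqref{eq:decay}.

Let $i$ be a type-$r$ server in tier $j>\ell_0$, and condition on it seeing a type-$v$ task. It is assigned if it volunteers, is not on draft, and all levels $\ge j-1$ are safe. Volunteering requires a successful coin. By Lemmas~\ref{lem:vol}(a) and~\ref{lem:draft} and by~\eqref{eq:alpha}, the lower limit of its assignment probability is at least
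\[
\frac{w_{vr}}{1+\eta_j}-\alpha_i(v)\bigl(z(j)+Q(j-1)\bigr)\ \ge\ w_{vr}\Bigl(1-\frac4{j^2}-\frac{Cj^2}{\delta^2}e^{-c_0\delta j}\Bigr)\ \ge\ w_{vr}\Bigl(1-\frac5{j^2}\Bigr).
\]
The first inequality uses~\eqref{eq:decay}, and the second holds for large $C_1$.

Now average over the copies of type $r$. The first $\ell_0$ tiers hold at most a fraction $\ell_0/L$ of them, and each later tier at most $2/L$. So the average is at least $w_{vr}(1-(\ell_0+10)/L)$. Multiply by $\lambda_vs_{vr}\ge0$, sum over $v$ and $r$, and use $L\ge\sqrt N/2$.

\emph{Upper bound.} This follows from Proposition~\ref{prop:ub}, because $e^{-c\delta^2N}\le C/(\delta\sqrt N)$.
\end{proof}

\section{Hard Instances}\label{sec:hard}

Both theorems of this section are proved in Appendix~\ref{app:hard}.

\subsection{The Rate Is Tight}

\begin{theorem}\label{thm:lower}
For all $m,n,k\ge1$ and $R\ge3k$, there is an instance with $\delta=1-2k/R$ and $\OPT>0$ on which every policy $\pi$ satisfies
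\[
\frac{\Reward_{m,n}(\pi)}{mn}\le\Bigl(1-\frac c{\sqrt{\min(m,nk)}}\Bigr)\OPT.
\]
\end{theorem}

\subsection{LAG Needs Its Assumption}

We recall \Lag\ from~\cite{G}. A dual solution consists of prices $\nu_v,q_r$ such that
\[
q_r=\sum_v\lambda_vI(v,r)^+,\qquad\text{where}\quad I(v,r)=s_{vr}-\nu_v-\E[D_v]q_r.
\]
For any $(w,\phi)$ feasible in~\eqref{eq:lp}, substitution gives
\begin{equation}\label{eq:dual}
\sum_rq_r+k\sum_v\lambda_v\nu_v-\sum_{v,r}\lambda_vs_{vr}w_{vr}=\sum_{v,r}\lambda_v\bigl[I(v,r)^+(\phi_r-w_{vr})+I(v,r)^-w_{vr}\bigr].
\end{equation}
Both solutions are optimal exactly when the right side vanishes. \Lag\ fixes an optimal dual solution and gives each accepted task the $K$ free servers in its pool with the highest index $I$. Its rule for ties will not matter.

\begin{theorem}\label{thm:lag}
There is an instance with $\delta>0$, six task types and $D_v\equiv5$ whose optimal dual solution is unique and on which, from any initial states,
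\[
\limsup_{m\to\infty}\frac{\Reward_{m,m}(\Lag)}{m^2}<\OPT.
\]
\end{theorem}

The instance has three groups of servers, each overflowing into the next. This cycle makes the LP equilibrium slightly unstable. Rare tasks cap the growth of the resulting oscillation, so that it persists.

\section{Conclusion}

Strict underload alone makes the value of OCC-LP asymptotically attainable. At fixed slack, the worst-case relative gap is of order $1/\sqrt m+1/\sqrt{nk}$, and \Tier\ achieves this order uniformly over instances. \Lag\ does not converge to the LP value in general. Unlike \Lag, our policy keeps a timer for each server and needs samples of the durations. We have not optimized the absolute constant, and we do not claim that the factor $\delta^{-2}\log(2/\delta)$ is sharp.

\appendix
\section{Deferred Proofs for Mean-Field Optimality}\label{app:mf}

We use two classical inequalities. The martingale Rosenthal inequality~\cite{Hit} states that, for martingale differences $d_s$ and $p\ge2$,
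\begin{equation}\label{eq:ros}
\Bigl\|\sum_sd_s\Bigr\|_p\le Cp\Bigl(\Bigl\|\sum_s\E[d_s^2\mid\mathcal F_{s-1}]\Bigr\|_{p/2}^{1/2}+\Bigl(\sum_s\E|d_s|^p\Bigr)^{1/p}\Bigr).
\end{equation}
Maclaurin's inequality states that the expected product of $j$ entries drawn without replacement from a list of nonnegative numbers is at most the $j$th power of the list's mean.

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
(a) The current pools and coins are independent of the timers. So the probability is $\pi_i(0)\alpha_i(v)=w_{vr}/(1+\eta_\ell)$, by~\eqref{eq:stat}. The tiers above $h$ hold a fraction of the copies between $1-h/L$ and $1-(h-1)/L$. Without the factors $1/(1+\eta_\ell)$, the mean $\E Y_h$ would be $K$ times this fraction. These factors reduce it by at most $(2K/L)\sum_\ell\eta_\ell\le4K/L$.

(b) The \emph{mark} $a_{u,j}$ of dispatcher $j$ at step $u$ is the type and duration of its task, or $\emptyset$ if there is none. Marks are i.i.d. Let $\mathcal E$ be the collection of marks before step $t$. We bound the fluctuation of $\E[Y_h\mid\mathcal E]$, and then that of $Y_h$ around it.

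\emph{Step 1: a single timer.} Fix a server and omit its index. Let $\psi(s)$ be the probability that its timer, started at zero, is zero $s$ steps later, with $\psi(s)=0$ for $s<0$. A timer with value $y$ is then zero $s$ steps later with probability $\psi(s-y)$. Define
\[
g_s(v',D)=\alpha(v')\psi(s-D)+(1-\alpha(v'))\psi(s),\qquad g_s(\emptyset)=\psi(s).
\]
For a random mark, $g_s$ lies in $[0,1]$ and has mean $\psi(s+1)$. Let $\sigma_s^2$ be its variance.

The process $\psi(t-u-T(u))$, $1\le u\le t$, is a martingale ending at $\mathbf1[T(t)=0]$. When $T(u)=0$, its next value has conditional mean $g_{t-u-1}$ given the mark that the server sees. So on this event its increment has conditional variance at least $\sigma_{t-u-1}^2$. Orthogonality of increments gives $\pi(0)\sum_{u<t}\sigma_{t-u-1}^2\le\Var\mathbf1[T(t)=0]\le\pi(0)$. Hence
\begin{equation}\label{eq:energy}
\sum_{u<t}\sigma_{t-u-1}^2\le1.
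\end{equation}

\emph{Step 2: the effect of the marks.} Let $\Phi(u)=\Pr[T(u)=0\mid\mathcal E]$, which depends only on marks before step $u$. Given $\mathcal E$, the server still meets a uniform dispatcher independently at each step. Take the conditional expectation of the martingale above given $\mathcal E$ and sum its increments:
\[
\Phi(t)-\pi(0)=\sum_{u<t}\sum_{j=1}^m\frac{\Phi(u)}m\bigl(g_{t-u-1}(a_{u,j})-\psi(t-u)\bigr).
\]
In lexicographic order of $(u,j)$, the summands are martingale differences. Put $A=\max_{u\le t}\|\Phi(u)\|_p$. By Minkowski's inequality and~\eqref{eq:energy}, the first term in the bracket of~\eqref{eq:ros} is at most $A/\sqrt m$. Since $\E|g_s-\psi(s+1)|^p\le\sigma_s^2$, the second is at most $Am^{1/p-1}\le A/\sqrt m$. The same bounds hold at every earlier step, so $A\le\pi(0)+CpA/\sqrt m$. For $2\le p\le c\sqrt m$ we conclude that
\begin{equation}\label{eq:phi}
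\|\Phi(t)\|_p\le2\pi(0),\qquad\|\Phi(t)-\pi(0)\|_p\le Cp\,\pi(0)/\sqrt m.
\end{equation}
Now $\E[Y_h\mid\mathcal E]=\sum_i\alpha_i(v)\Phi_i(t)/m$, summed over tiers above $h$, and $\E Y_h\le K$. By Minkowski's inequality,
\begin{equation}\label{eq:env}
\bigl\|\E[Y_h\mid\mathcal E]-\E Y_h\bigr\|_p\le CpK/\sqrt m.
\end{equation}

\emph{Step 3: the effect of pools and coins.} Write $Y_h=\sum_bY^{(b)}$, where $Y^{(b)}$ counts the volunteers in tiers $\ell>h$ with $\lfloor\log_2\ell\rfloor=b$. Condition on $\mathcal E$. Servers of different types are then independent.

Let $S$ be the servers of one type in block $b$. They share the same $\alpha$, and so the same one-step timer kernel $P_u$ given $\mathcal E$. For every bounded $f\ge0$ and $u<t$,
\[
\E\Bigl[\prod_{i\in S}f(T_i(u+1))\Bigm|\mathcal E,\ (T_i(u))_{i\in S}\Bigr]\le\prod_{i\in S}(P_uf)(T_i(u)).
\]
Indeed, positive timers move deterministically. After averaging over its coin, each server with a zero timer contributes the same nonnegative function of its position among the $mn$ positions of the partition. Positions are drawn without replacement, so Maclaurin's inequality applies.

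Let $J_i$ indicate that $i$ volunteers for our task. The same argument at step $t$ bounds the conditional mean of $\prod_{i\in S}e^{\theta J_i}$ by $\prod_{i\in S}f(T_i(t))$, where $f(y)=1+(e^\theta-1)\mathbf1[y=0]\alpha(v)/m\ge0$. Iterate back to the independent initial timers. With $\mu_b=\E[Y^{(b)}\mid\mathcal E]$, we get for all real $\theta$
\[
\E[e^{\theta Y^{(b)}}\mid\mathcal E]\le\prod_i\E[e^{\theta J_i}\mid\mathcal E]\le\exp\bigl(\mu_b(e^\theta-1)\bigr).
\]
So the conditional $L^p$ norm of $Y^{(b)}-\mu_b$ is at most $Cp(1+\sqrt{\mu_b})$. By~\eqref{eq:phi}, $\|\mu_b\|_p\le2\E\mu_b\le2^{b+2}K/L$. As $K\ge L$,
\begin{equation}\label{eq:local}
\bigl\|Y_h-\E[Y_h\mid\mathcal E]\bigr\|_p\le Cp\sum_{b\le\log_2L}\sqrt{2^bK/L}\le Cp\sqrt K.
\end{equation}

\emph{Step 4: the tail.} Since $L\le\sqrt{\min(m,K)}$, the bounds~\eqref{eq:env} and~\eqref{eq:local} give $\|Y_h-\E Y_h\|_p\le CpK/L$ for $2\le p\le cL$. Markov's inequality with $p=c'x$, for a small constant $c'$, gives the bound $e^{-c'x}$. If $c'x<2$, the claim is trivial.
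\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:draft}]
(a) Draw the pool and the coins without conditioning. If server $i$ is absent, swap it with a uniformly chosen pool member of its type. If required, set its coin to success. This produces the conditional law, and it changes each $G_h$ and $F_h$ by at most one. So a level that is unsafe afterwards was not robust before. Take a union bound.

(b) We may assume that $\delta L$ exceeds a large constant, since otherwise $z(j)\ge1$. Suppose $i$ sees a type-$v$ task, and let $e_0=2e^{-c\delta^2N/\kappa}$. By the same swap, Lemma~\ref{lem:cong} and $\delta nR/2\ge1$, level $L$ is unsafe with probability at most $e_0$.

If level $L$ is safe, then $i$ can be drafted only when $\Theta\ge j$, and then with conditional probability at most $G_\Theta/F_\Theta\le5\kappa/\delta$. The event $\Theta\ge j$ requires an unsafe level $\ge j-1$. So the probability that $i$ is drafted has upper limit at most $5\kappa Q(j-1)/\delta+e_0$.

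Given its type, a task's duration is independent of its assignment. Sum over the step $t-s$ of the draft, using dominated convergence and
\begin{equation}\label{eq:little}
\sum_{s\ge1}\sum_v\lambda_v\Pr[D_v\ge s]=\rho/\kappa\le1/\kappa.
\end{equation}
This gives the bound $5Q(j-1)/\delta+e_0/\kappa$. Finally, $\kappa^{-1}e^{-y/\kappa}\le e^{-y}$ for $y\ge1$, and $c\delta^2N\ge c(\delta L)^2\ge\delta L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Put $x=\delta\ell/40$. We may assume $x\ge1$, since otherwise the bound is trivial for large $C_0$. Let $\ell'=\lceil\ell+x\rceil\le\ell+2x$. Set $Y_h=0$ for $h>L$; the lower bound on $\E Y_h$ remains valid. For a type-$v$ task at step $t$, consider these events.
\begin{enumerate}
\item[(E1)] $|Y_h-\E Y_h|\le xK/L$ for $h=\ell$ and $h=\ell'$.
\item[(E2)] At most $xK/L$ of its volunteers in tiers above $\ell'$ are on draft.
\item[(E3)] $M_t\le(\rho+\delta/8)m/\kappa$.
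\item[(E4)] The sum of $(\Theta-\ell')^+$ over the tasks in service is at most $xm/\kappa$.
\item[(E5)] $F_\ell$ is at least its conditional mean given the past, minus $xnR/L$.
\end{enumerate}
We show that together they make level $\ell$ robust.

\emph{Demand.} By (E1) and Lemma~\ref{lem:vol}(a), $G_\ell\ge K-Y_\ell\ge(\ell-1-x)K/L\ge1$. A volunteer that is not on draft is ready, so (E1) and (E2) give
\[
G_\ell+1\le K-Y_{\ell'}+\frac{xK}L+1\le(\ell'+5+2x)\frac KL\le(\ell+10x)\frac KL=\bigl(1+\tfrac\delta4\bigr)\frac{\ell K}L.
\]

\emph{Supply.} Take a task in service with cutoff $\Theta$, and let $h=\max(\ell,\Theta)$. The number of servers it took from the first $h$ tiers is exactly its own $G_h$. Either level $h$ was safe for it or $h=L$. So the number it holds in the first $\ell$ tiers is at most $(1+\delta/4)hK/L$, where $h\le\ell'+(\Theta-\ell')^+$.

By (E3), (E4) and $Km/\kappa=mnR$, the number of busy servers in the first $\ell$ tiers is at most
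\[
\bigl(1+\tfrac\delta4\bigr)\bigl(\ell'(\rho+\tfrac\delta8)+x\bigr)\frac{mnR}L\le\bigl(\ell(\rho+\tfrac{3\delta}8)+4x\bigr)\frac{mnR}L.
\]
These tiers contain at least $(\ell-1)mnR/L$ servers, and each lies in the pool with probability $1/m$. Thus (E5) gives
\[
F_\ell-1\ge\bigl(\ell(\kappa+\tfrac{5\delta}8)-7x\bigr)\frac{nR}L\ge\bigl(\kappa+\tfrac\delta4\bigr)\frac{\ell nR}L.
\]

\emph{Probabilities.} Events (E1), (E3) and (E5) fail with total probability at most $Ce^{-c\delta\ell}$. This follows from Lemma~\ref{lem:vol}(b), Lemma~\ref{lem:cong}, and Hoeffding's inequality with $nR\ge L^2$.

Being on draft is determined before the current pools and coins are drawn. By~\eqref{eq:alpha} and Lemma~\ref{lem:draft}(b), the mean of the count in (E2) has upper limit at most
\[
\sum_{\ell'<j\le L}\frac{2mn}L\cdot\frac1m\sum_rj^2w_{vr}\,z(j)=\frac{2K}L\sum_{\ell'<j\le L}j^2z(j).
\]
By Lemma~\ref{lem:draft}(a) and~\eqref{eq:little}, the mean of the sum in (E4) has upper limit at most $(m/\kappa)\sum_{\ell'<j\le L}Q(j-1)$. Markov's inequality and $x\ge1$ now give
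\[
\beta(\ell)\le Ce^{-c\delta\ell}+CL^3e^{-\delta L}+\frac C\delta\sum_{\ell'<j\le L}j^2Q(j-1).
\]
The middle term is at most $C\delta^{-3}e^{-\delta\ell/2}$. Exchanging the order of summation bounds the last sum by $8\sum_{\ell'\le h\le L}h^3\beta(h)$.
\end{proof}

\section{Deferred Proofs for the Hard Instances}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take one task type, with $\lambda=1/2$ and $D\equiv2$. There are $2k$ \emph{good} server types with score $1$, and all others have score $0$. Then $\rho=\kappa$. Setting $w=\phi=1/2$ on the good types and $w=0$ elsewhere shows that $\OPT=k/2$.

Let $\langle\cdot\rangle$ denote expectation averaged over dispatchers and time, along horizons that attain the upper limit of the reward and on which the averages below converge. Let $H$ be the number of free good servers in a pool, and $g\le\min(H,K)$ the number given to its task. Write $K-\Delta$ for the long-run mean of $g$ per task. The reward is a fraction $1-\Delta/K$ of $mn\,\OPT$.

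We have $\E[H\mid\text{past}]=2K-\frac1m\sum g$, where the sum is over the $M\sim\mathrm{Bin}(2m,1/2)$ tasks of the last two steps. So $\langle H\rangle=K+\Delta$. Arrivals are independent of $H$, and $|H-K|\le(H-g)+(K-g)$. Hence
\begin{equation}\label{eq:3d}
\langle|H-K|\rangle\le3\Delta.
\end{equation}

\emph{Arrival noise.} Write $\E[H\mid\text{past}]-K=\frac Km(m-M)+\frac1m\sum(K-g)$. Since $\E|M-m|=m\binom{2m}m4^{-m}\ge\sqrt m/2$, Jensen's inequality gives $\langle|H-K|\rangle\ge K/(2\sqrt m)-\Delta$. By~\eqref{eq:3d}, $\Delta/K\ge1/(8\sqrt m)$.

\emph{Pool noise.} It remains to prove $\Delta\ge c\sqrt K$. We may assume $\Delta\le K/2$ and, by the previous bound, $m\ge1024$. Let $X_r$ be the free fraction of type $r$, and $Z_r\le X_r$ the fraction that saw no task in the last two steps. Then $\E Z_r=1/4$. Two copies share a pool with some probability $p\le1/m$, so both are counted in $Z_r$ with probability $(1+p)^2/16$. This gives $\Var Z_r\le1/m$.

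Put $W=n\sum_{r\text{ good}}X_r(1-X_r)\le K/2$. Using $X_r\ge Z_r$ and $\E|Z_r-1/4|\le1/\sqrt m$,
\[
\langle W\rangle\ge\frac{K-\Delta}4-\frac{2K}{\sqrt m}\ge\frac K{16}.
\]
Given the past, $H$ is a sum of independent hypergeometric variables, and its variance $\varsigma^2$ lies in $[W/2,W]$. A hypergeometric variable is distributed as a sum of independent indicators~\cite{VM}. So the fourth central moment of $H$ is at most $3\varsigma^4+\varsigma^2$. Conditionally on the past, H\"older's inequality yields
\[
\E|H-K|\ge\tfrac12\E|H-\E H|\ge\frac{\varsigma^2}{2\sqrt{3\varsigma^2+1}}\ge\frac W{8\sqrt K}.
\]
With~\eqref{eq:3d}, this gives $3\Delta\ge\sqrt K/128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lag}]
\emph{Step 1: the instance.} There are three groups $g\in\mathbb Z_3$ of $R_0$ server types each, and a group $X$ of $R_X$ types. For each $g$ there is an \emph{ordinary} task type of rate $(1-\varepsilon)\lambda$ and a \emph{rare} one of rate $\varepsilon\lambda$. All durations equal $5$.

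For both task types of class $g$, prescribe the index $I=1$ on group $g$, $I=0$ on group $g+1$, and $I=-1$ on group $g+2$. On $X$, prescribe $I=-1$ for ordinary tasks and $I=2$ for rare tasks. Set
\[
\nu_v=1,\qquad q_r=\sum_v\lambda_vI(v,r)^+,\qquad s_{vr}=1+I(v,r)+5q_r\ge0.
\]
Then $(\nu,q)$ is a dual solution with index $I$. Define
\[
y_X^*=\frac{R_X/k}{1+15\varepsilon\lambda},\qquad y^*=\frac{R_0}k-5\lambda(1-\varepsilon y_X^*),\qquad\gamma=1-y^*-y_X^*.
\]
Step 3 defines a number $\lambda_c\approx0.298$. We choose the parameters in the following order. First choose the integers $k,R_0,R_X$ so that, at $(\lambda,\varepsilon)=(\lambda_c,0)$, we have $y^*\in(0.66,0.67)$ and $\gamma$ is positive and sufficiently small. Then choose $\varepsilon>0$ small in terms of $\gamma$. Last, choose $\lambda-\lambda_c>0$ small in terms of $\varepsilon$. In particular $3\lambda<1$.

Put $\phi_r=ky^*/R_0$ on the three groups and $\phi_r=ky_X^*/R_X$ on $X$. Let $w_{vr}=\phi_r$ where $I>0$ and $w_{vr}=0$ where $I<0$. Where $I=0$, let $w_{vr}=k(1-y^*)/R_0$ for ordinary tasks and $k\gamma/R_0$ for rare ones; both lie in $(0,\phi_r)$. This point is feasible, and by~\eqref{eq:dual} it and $(\nu,q)$ are optimal. Also $R(1-\rho)=\sum_r\phi_r>k$, so $\delta>0$.

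Let $(\nu',q')$ be any optimal dual solution, with index $I'$. By~\eqref{eq:dual}, $I'=0$ where $I=0$, $I'\ge0$ where $I>0$, and $I'\le0$ where $I<0$. Pick $r_v$ with $I(v,r_v)=0$, and let $d=q'-q$. Then $\nu'_v-\nu_v=-5d_{r_v}$ and
\[
d_r=5\sum_{v:I(v,r)>0}\lambda_v(d_{r_v}-d_r).
\]
Evaluating this at a largest and a smallest coordinate gives $d=0$. So the optimal dual solution is unique.

\emph{Step 2: the fluid step.} Let $y_g(t)$ and $f_g(t)$ be the numbers of free and newly assigned servers of group $g$ at step $t$, divided by $mK$. Then $y_g(t)=R_0/k-\sum_{s=1}^5f_g(t-s)$, and similarly for $X$. Let $x\in\mathbb R^{20}$ list the last five values of $f_0,f_1,f_2,f_X$.

Suppose $y_0,y_1,y_2\in(1/2,1)$ and $y_X\in(0,1)$. An ordinary class-$g$ task takes all free servers of group $g$ and the rest from group $g+1$. A rare one takes those of $X$ first. If pool counts and arrival counts equal their means, then
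\begin{equation}\label{eq:fluid}
f_X=3\varepsilon\lambda y_X,\qquad f_g=\lambda\bigl[1+y_g-y_{g-1}-\varepsilon y_X-\varepsilon(p_g-p_{g-1})\bigr],\qquad p_g=(y_g+y_X-1)^+.
\end{equation}
We call the resulting update of $x$ the \emph{fluid step}. It has a fixed point $x^*$ with $y_g=y^*$ and $y_X=y_X^*$. Omitting the terms $p_g$ leaves an affine map $x\mapsto x^*+A(x-x^*)$, where $A$ depends only on $(\lambda,\varepsilon)$.

\emph{Step 3: the spectrum of $A$.} The $X$ coordinates evolve on their own and are stable, as $15\varepsilon\lambda<1$. The sum $f_0+f_1+f_2$ is determined by $y_X$, so it contributes only zero eigenvalues. For the remaining coordinates let $\omega=e^{2\pi i/3}$, $\hat f=\sum_g\omega^gf_g$, $\hat y=\sum_g\omega^gy_g$ and $\hat p=\sum_g\omega^gp_g$. Then
\[
\hat f(t)=\mu\bigl(\hat y(t)-\varepsilon\hat p(t)\bigr),\qquad\hat y(t)=-\sum_{s=1}^5\hat f(t-s),\qquad\mu=\lambda(1-\omega)=\sqrt3\lambda e^{-i\pi/6}.
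\]
The remaining eigenvalues are the roots of $z^5+\mu(z^4+z^3+z^2+z+1)$ and their conjugates.

Put $S(\theta)=1+2\cos\theta+2\cos2\theta$. The point $e^{i\theta}$ is a root exactly when $\sqrt3\lambda S(\theta)e^{-i(3\theta+\pi/6)}=-1$. This forces $\theta\in\{50^\circ,110^\circ,170^\circ,230^\circ,290^\circ,350^\circ\}$. To two decimals, the corresponding values of $1/(\sqrt3\lambda)$ are
\[
1.94,\quad1.22,\quad0.91,\quad0.63,\quad0.15,\quad-4.85.
\]
All roots vanish at $\lambda=0$. So the first root to reach the unit circle is $z=e^{5\pi i/18}$, at $\lambda_c=1/(\sqrt3S(50^\circ))$, and all other roots are then strictly inside.

Let $\chi=\sum_{s=1}^5z^{-s}\big/\sum_{s=1}^5sz^{-s}$. At $\lambda_c$ we have $1/\chi=3+iS'/S\approx3-2.82i$. Hence the root is simple, and $|\arg\chi|<50^\circ$ near $\lambda_c$. Implicit differentiation gives $d\log z/d\log\lambda=\chi$. So $|z|>1$ for $\lambda$ slightly above $\lambda_c$.

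The contribution of this mode to $\hat y(t)$ is
\[
\xi=-z\chi\sum_{s=1}^5\Bigl(\sum_{j=1}^{6-s}z^{-j}\Bigr)\hat f(t-s).
\]
Let $\sigma$ be the component of $x-x^*$ in the stable subspace of $A$, with norm $\|\sigma\|=\sum_{j\ge0}|A^j\sigma|$. With primes denoting the next state, the fluid step satisfies
\begin{equation}\label{eq:modes}
\xi'=z(\xi-\varepsilon\chi\hat p),\qquad\|\sigma'\|\le(1-c)\|\sigma\|+C\varepsilon.
\end{equation}
Moreover $y_g-y^*=e_g+O(\|\sigma\|)$, where $e_g=\frac23\Re(\omega^{-g}\xi)$, and $y_X-y_X^*=O(\|\sigma\|)$. These constants are uniform for $(\lambda,\varepsilon)$ near $(\lambda_c,0)$.

\emph{Step 4: a trapping region.} Let $\mathcal N=\{|\xi|\le1/10,\ \|\sigma\|\le\sqrt\varepsilon\}$, on which~\eqref{eq:fluid} is valid. We claim that the fluid step maps $\mathcal N$ into its interior. For $\sigma$, and for $\xi$ when $|\xi|\le1/20$, this is immediate from~\eqref{eq:modes}.

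Otherwise write $\hat p=P+O(\gamma+\sqrt\varepsilon)$, with $P=\sum_g\omega^ge_g^+$. By cyclic symmetry we may assume $e_1e_2\ge0$. Then $\xi=\frac32e_0(1+iu/\sqrt3)$ for some $u\in[-1,1]$. If $e_0>0$ then $P=e_0$, and if $e_0<0$ then $P=\frac12e_0(1+i\sqrt3u)$. In both cases $|P|\ge|\xi|/3$, and the angle between $P$ and $\xi$ is at most $30^\circ$.

Since $|\arg\chi|<50^\circ$ and $\gamma,\varepsilon$ are small, it follows that $\Re(\chi\hat p\bar\xi)\ge c$ when $|\xi|\ge1/20$. So $|\xi'|^2\le|z|^2(|\xi|^2-c\varepsilon)<1/100$ for $\lambda$ close enough to $\lambda_c$. This proves the claim.

On $\mathcal N$ we also have $\hat p=0$ whenever $|\xi|\le\gamma/2$. Therefore
\begin{equation}\label{eq:inner}
\xi'=z\xi\quad\text{if }|\xi|\le\gamma/2,\qquad|\xi'|\ge\gamma/3\quad\text{otherwise}.
\end{equation}

\emph{Step 5: the system avoids $x^*$.} The instance is now fixed, constants may depend on it, and $n=m\to\infty$. The chain under \Lag\ is finite, so its average reward is attained in a stationary law. We work in that law. By Hoeffding's inequality for the pools and the arrivals, the next state from any $x\in\mathcal N$ is within any fixed distance of the fluid step, except with probability $O(e^{-cm})$.

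Define
\[
U(x)=\mathbf1[x\in\mathcal N]\,\min(|\xi|,\gamma/4)^2,\qquad\mathcal N_0=\mathcal N\cap\{|\xi|\le\gamma/8\}.
\]
Outside $\mathcal N$, the function $U$ cannot decrease. On $\mathcal N\setminus\mathcal N_0$, Step~4 shows that the fluid step lands in the interior of $\mathcal N$ with $|\xi'|\ge\min(|\xi|,\gamma/4)+c$. So the drift of $U$ there is at least $-O(e^{-cm})$.

On $\mathcal N_0$, outside an event of probability $O(e^{-cm})$, we have $U(x')=|\xi'|^2$ and every task's group allocation is affine in its pool counts. Hence $\E\xi'=z\xi+O(e^{-cm})$, conditionally on the current state. Given typical pools, the dispatchers contribute independently to $\hat f$. Each contributes $0$ if no task arrives, and a number of modulus at least $1/(2m)$ if an ordinary task arrives. So $\Var\xi'\ge c/m$, and the drift of $U$ on $\mathcal N_0$ is at least $c/m-O(e^{-cm})$.

The stationary drift is zero. It follows that
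\begin{equation}\label{eq:avoid}
\Pr[x\in\mathcal N_0]=O(me^{-cm})\longrightarrow0.
\end{equation}

\emph{Step 6: the loss.} If the theorem fails, then by Proposition~\ref{prop:ub} the normalized reward tends to $\OPT$ along a subsequence. The stationary rates satisfy~\eqref{eq:dual} up to a multiple of the blocking probability, which tends to zero by Lemma~\ref{lem:cong}. So in expectation a task leaves $o(K)$ free servers of positive index unused, and takes $o(K)$ servers of negative index. The rest of its demand goes to its zero-index group.

Pool counts and arrival counts concentrate in $L^1$, uniformly in the state. Therefore $\E|x'-x^*-A(x-x^*)|\to0$. Stationarity now gives
\[
|z|\,\E|\xi|\le\E|\xi|+o(1),\qquad\E\|\sigma\|\le(1-c)\E\|\sigma\|+o(1).
\]
As $|z|>1$, both expectations tend to zero. Thus $\Pr[x\in\mathcal N_0]\to1$ along the subsequence, contradicting~\eqref{eq:avoid}.
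\end{proof}

\end{document}
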